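\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sft}{\mathtt{sft}}
\newcommand{\BL}{\mathtt{BL}}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}

\title{\textbf{Copy or Search: The Exact Limit of\\ Transfer Decoding for LLM Alignment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer decoding steers generation toward a target reward with the help of a baseline model that was aligned with another reward. We determine how much it can achieve. We work in a random token-level environment, where the reference probabilities and the two rewards may depend on each other and their statistics may change along the response. For every KL penalty, we compute, to first order in the response length, the best objective of any decoder that makes subexponentially many queries. The answer is the value of an explicit dynamic program. A polynomial-time decoder attains it by alternating between copying the baseline and running a local search that ignores the baseline. No blending of logits, rollouts and rewards does better. The reason is structural: the baseline's exact logits summarize exponentially many continuations, but they give almost no advantage once the decoder leaves the baseline's own continuation. The formula exhibits sharp thresholds. Decoding can beat both the baseline and every baseline-free decoder by an amount linear in the length. Below a critical correlation between the rewards, however, even a perfectly trained baseline gives no first-order gain.
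\end{abstract}

\section{Introduction}

Fine-tuning a language model for each new reward is expensive. Decoding-time alignment avoids this cost by changing how tokens are selected \cite{mudgal,khanov}. Its difficulty is that the worth of a token depends on continuations that have not been generated yet. Chakraborty et al.\ \cite{tq} proposed to borrow this foresight from a \emph{baseline}, a model that someone has already aligned. Their method, Transfer Q$^\star$, scores tokens by rollouts of the baseline. They treat both \emph{direct} transfer, where the baseline reward $r_\BL$ equals the target reward $r$, and \emph{indirect} transfer, where it does not. Appendix~\ref{app:related} reviews related work.

\textbf{The open issue.} The experiments in \cite{tq} show gains even when the two rewards differ substantially. The theorem there covers direct transfer and one decoding rule. It leaves open how different the rewards may be, how strongly the baseline must be aligned, and whether another rule could extract more. We ask:
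\begin{center}
\emph{How much of the benefit of fine-tuning can an efficient decoder recover\\ from a model aligned with a different reward?}
\end{center}
Known limits on search in random trees \cite{am,ho} do not answer this. Their proofs use the independence of an unvisited subtree from everything observed so far. An aligned baseline destroys that independence, since each of its logits depends on all the baseline rewards below it.

\textbf{Our approach} is to solve the problem in a general family of random environments. \textbf{The first idea} is that independence almost returns whenever the decoder declines the baseline's suggested token. The suggested branch accounts for the observed value of the prefix, and the other branches behave like new samples. \textbf{The second idea} is to cut the output at these departures. Where they are frequent, the decoder is limited to what local search can find. Where they are absent, it is copying the baseline.

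The \textbf{main contributions} are the following.
\begin{itemize}
\item \textbf{The optimal reward--KL tradeoff of transfer decoding.} Theorem~\ref{thm:main} gives its first-order value for direct and indirect transfer. The upper limit allows exact logits, token-level rewards and unlimited computation. The matching decoder runs in polynomial time and needs only trajectory-level rewards.
\item \textbf{A limit on what aligned logits reveal.} Theorem~\ref{thm:fresh} shows that a decoder cannot use them to depart into a subtree with any prescribed exponentially rare property.
\item \textbf{Thresholds in closed form.} For responses with two phases, we find exactly when a baseline helps and when decoding matches fine-tuning (Section~\ref{sec:eval}).
\end{itemize}

\section{Problem Formulation: Transfer Decoding under a Query Budget}

\subsection{Token-level Environment}

Fix a prompt and suppress it from the notation. Responses are strings $y\in\cV^T$ over $\cV=\{1,\dots,b\}$, where $b\ge2$. Put $h=\log b$. Each prefix $v$ with $|v|<T$ carries a vector
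\[
\omega_v=\bigl(\pi_\sft(z|v),\ \xi(v,z),\ \eta(v,z)\bigr)_{z\in\cV},
\]
which describes the possible tokens at position $|v|+1$. The probabilities $\pi_\sft$ define the reference policy $\rho_\sft$. The baseline reward $r_\BL(y)$ is the sum of $\xi$ along $y$, and the target reward $r(y)$ is the sum of $\eta$.

\begin{ass}\label{ass}
The positions $1,\dots,T$ are split into $K$ intervals, called phases. The vectors $\omega_v$ are independent, and the law of $\omega_v$ depends only on the phase of position $|v|+1$. In each phase, $(\xi,\eta)=(\xi',\eta')+(g,g')$, where:
\begin{enumerate}
\item the vector $(\log\pi_\sft(z|v),\xi'(v,z),\eta'(v,z))_{z\in\cV}$ is bounded and has an arbitrary joint law;
\item the pairs $(g,g')(v,z)$, $z\in\cV$, are i.i.d.\ centered Gaussians independent of that vector, with positive variances and any correlation in $[-1,1]$.
\end{enumerate}
\end{ass}

The Gaussian part may be small, and $r=r_\BL$ is allowed. Phases let the stakes vary along the response, as when an introduction determines which conclusions are available. We keep $b$, $K$, the $K$ laws and the parameters $\alpha,\beta$ below fixed, and let $T$ grow. The phase lengths are arbitrary.

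\textbf{The baseline.} For $\beta>0$, the baseline is the exact solution of KL-regularized alignment, $\rho_\BL\propto\rho_\sft\exp(r_\BL/\beta)$. Define
\[
x(v,z)=\log\pi_\sft(z|v)+\xi(v,z)/\beta,
\]
and write $x(v\to w)$ for the sum of $x$ from $v$ to its extension $w$. Then
\begin{equation}\label{eq:Z}
\pi_\BL(z|v)=\frac{e^{x(v,z)}Z(vz)}{Z(v)},\qquad
Z(v)=\sum_{y\text{ extends }v}e^{x(v\to y)}.
\end{equation}

\subsection{Decoders and Their Objective}

\textbf{Queries.} A query at a prefix $v$ returns $\pi_\BL(\cdot|v)$, $\omega_v$, and the rewards along $v$, all exactly. At a full response it returns the rewards. A \emph{decoder} is any randomized adaptive procedure that makes queries and outputs a response. It may know the laws in Assumption~\ref{ass}. This class contains best-of-$N$, beam search, particle methods, backtracking, and Transfer Q$^\star$ with values estimated by rollouts. We write $\rho_\Alg$ for the law of the output given the environment.

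\textbf{Objective.} For a penalty $\alpha\ge0$, define the token utility $u(v,z)=\eta(v,z)+\alpha\log\pi_\sft(z|v)$, with sums along paths written as for $x$. The objective is
\begin{equation}\label{eq:J}
J_\alpha(\rho)=\E_{y\sim\rho}[r(y)]-\alpha\KL(\rho\,\|\,\rho_\sft)
=\E_{y\sim\rho}[u(\varnothing\to y)]+\alpha\Ent(\rho),
\end{equation}
where $\Ent$ is Shannon entropy. Varying $\alpha$ gives the supporting lines of the reward--KL tradeoff. At $\alpha=0$, the quantity $\max_y r(y)-J_0(\rho_\Alg)$ is the suboptimality gap studied in \cite{tq}.

\section{Proposed Approach: Alignment via Copy or Search}

We compute what each of two operations earns, and then combine them optimally. In the formulas for position $j$, the variables $x_z,u_z$ stand for $x(v,z),u(v,z)$ at a prefix of length $j-1$.

\subsection{Searching without the Baseline}

Local search lists all short continuations and samples one according to its utility. At position $j$ it earns
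\begin{equation}\label{eq:psi}
\psi_j=\min_{\theta>0,\ \alpha\theta\le1}\ \frac1\theta\log\E\sum_z e^{\theta u_z}.
\end{equation}
The minimum is attained because $b\ge2$ and $u_z$ has a Gaussian part. Put $S_\alpha=\sum_{j=1}^T\psi_j$.

\subsection{Copying the Baseline}

For $m\in[0,1]$, define
\[
\Lambda_j(m)=\log\E\sum_z e^{mx_z},\quad
H_j(m)=\Lambda_j(m)-m\Lambda_j'(m),\quad
\gamma_j(m)=\frac{\E\sum_z e^{mx_z}u_z}{\E\sum_z e^{mx_z}}.
\]
Here $\gamma_j(m)$ is the mean utility of a token tilted by $e^{mx}$, and $H_j(m)$ is the growth rate of the number of paths made of such tokens. The function $H_j$ decreases from $H_j(0)=h$ and can become negative. The baseline can afford a negative rate if earlier positions supply enough paths to choose from.

\textbf{The schedule from position $k$.} Let $m$ be the largest number in $(0,1]$ such that $\sum_{j=k+1}^l H_j(m)\ge0$ for all $k<l\le T$. If $m=1$, use it at all remaining positions. Otherwise let $l$ be the last index with equality, use $m$ on $(k,l]$, and repeat the construction from $l$. Call the resulting sequence $m^k_{k+1},\dots,m^k_T$.

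The old value of $m$ remains feasible at each restart, so the sequence is nondecreasing. By construction,
\begin{equation}\label{eq:sched}
\sum_{j=k+1}^{l}H_j(m^k_j)\ge0\ \text{ for all } l,\qquad
\sum_{j=k+1}^{T}\Bigl(\frac1{m^k_j}-1\Bigr)H_j(m^k_j)=0.
\end{equation}
Lemma~\ref{lem:path} shows that copying from a typical prefix of length $k$ up to length $l$ earns
\begin{equation}\label{eq:G}
G(k,l)=\sum_{j=k+1}^l\gamma_j(m^k_j).
\end{equation}

\subsection{Combining the Two Operations}

Set $V_\alpha(T)=0$ and
\begin{equation}\label{eq:dp}
V_\alpha(k)=\max\Bigl\{\psi_{k+1}+V_\alpha(k+1),\ \max_{k<l\le T}\bigl[G(k,l)+V_\alpha(l)\bigr]\Bigr\}.
\end{equation}
Thus $V_\alpha(0)$ is the best value of a \emph{plan}, that is, a partition of the positions into search segments and copy segments. Some optimal plan has at most $K-1$ copy segments (Lemma~\ref{lem:few}). Algorithm~\ref{alg} executes it.

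\begin{algorithm}[t]
\caption{Copy or Search}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\delta\in(0,1)$; an optimal plan with at most $K-1$ copy segments, whose search segments are cut at phase boundaries.
\State $v\gets\varnothing$, \ $\ell\gets\lceil\log_bT\rceil$, \ $n\gets\lceil\delta^{-2}\rceil\ell$, \ $\tau\gets\alpha+\delta$
\For{each segment $(k,l]$ of the plan, in order}
\If{it is a copy segment}
\State Extend $v$ to length $l-1$ by sampling from $\pi_\BL$
\State Append a least likely token of $\pi_\BL(\cdot|v)$
\Else
\While{$|v|+n+\ell+1\le l$}
\For{$w\in\cV^n$}
\State $\hat u(w)\gets\alpha\log\rho_\sft(vw)+b^{-\ell}\sum_{w'\in\cV^\ell}r(vww'11\cdots1)$
\EndFor
\State Sample $w$ with probability proportional to $e^{\hat u(w)/\tau}$
\State Append $w$, then $\ell$ copies of token $1$, then token $2$
\EndWhile
\State Pad $v$ to length $l$ with token $1$
\EndIf
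\EndFor
\State Return $v$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results and Insights}\label{sec:theory}

Our main result says that \eqref{eq:dp} is the limit of transfer decoding. Appendix~\ref{app:proof} contains the proofs.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, for every $\varepsilon>0$ there are $c,C,\delta>0$ such that the following hold for all large $T$.

(1) Algorithm~\ref{alg} makes at most $T^C$ queries and satisfies
\[
\E\,J_\alpha(\rho_\Alg)\ge V_\alpha(0)-\varepsilon T.
\]

(2) Every decoder that makes at most $e^{cT}$ queries satisfies
\[
\E\,J_\alpha(\rho_\Alg)\le V_\alpha(0)+\varepsilon T.
\]

(3) If queries do not return $\pi_\BL$, both statements hold with $S_\alpha$ in place of $V_\alpha(0)$, using the plan that only searches.
\end{thm}

Statement (2) rests on a structural result that does not involve the objective. At each prefix $v$, use an independent uniform variable $U_v$ to draw a \emph{suggested token} $d(v)$ from $\pi_\BL(\cdot|v)$, conditioned on tokens of probability at least $1/(bT)$. Following these tokens from $v$ gives the \emph{suggested path} from $v$. A \emph{departure} is the empty prefix or a prefix $vz$ with $z\ne d(v)$.

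Let $\cT(v)$ be the \emph{subtree} at $v$, meaning all random variables attached to $v$ and its extensions. Its unconditional law depends only on $|v|$, and we call it the \emph{prior}.

\begin{thm}\label{thm:fresh}
Fix $c\in(0,1]$ and let $T$ be large. For each $k$, let $E_k$ be any measurable set of subtrees at length $k$ with prior probability at most $e^{-cT}$. Consider any decoder with at most $e^{cT/(3b)}$ queries. With probability at least $1-e^{-cT/(3b)}$, no departure $v$ on its output has $\cT(v)\in E_{|v|}$.
\end{thm}

\textbf{Remark 1 (The worth of a baseline).} Access to the baseline is worth $V_\alpha(0)-S_\alpha+o(T)$. When this is linear in $T$, a polynomial-time decoder with the baseline reaches an objective that needs exponentially many queries without it.

\textbf{Remark 2 (Switching is enough).} Transfer Q$^\star$ combines baseline probabilities and target rewards at every token. Algorithm~\ref{alg} never uses both for the same token, and it is optimal to first order. By Theorem~\ref{thm:fresh}, a single departure gives up the advantage that the baseline's foresight had accumulated.

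\textbf{Remark 3 (Where foresight matters).} A copy segment beats search only if it crosses a phase boundary. The baseline is valuable because it can spend the freedom of one phase on rewards in a later one.

\section{Closed-Form Evaluations}\label{sec:eval}

We evaluate Theorem~\ref{thm:main} at $\alpha=0$ in a two-phase environment. The reference policy is uniform. The phases occupy fractions $p_1,p_2>0$ of the response. In phase $i$, both token rewards are $N(0,\sigma_i^2)$, with correlation $\varrho$. The later phase matters more: $0<\sigma_1<\sigma_2$. We measure rewards in units of $\sqrt{2h}\,T$, let $T\to\infty$, and put $\tilde\beta=\beta\sqrt{2h}$.

Search alone earns $s=p_1\sigma_1+p_2\sigma_2$. The best response, which ideal fine-tuning would return, earns $\bar\sigma=(p_1\sigma_1^2+p_2\sigma_2^2)^{1/2}>s$. With $A(t)=t\sigma_1^2+p_2\sigma_2^2$, optimal transfer earns
\begin{equation}\label{eq:two}
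\mathsf v=\max\Bigl\{s,\ \max_{0\le t\le p_1}\Bigl[(p_1-t)\sigma_1+\varrho\min\Bigl(\frac{A(t)}{\tilde\beta},\sqrt{(t+p_2)A(t)}\Bigr)\Bigr]\Bigr\}.
\end{equation}
Here the decoder starts copying $tT$ tokens before the boundary. Appendix~\ref{app:two} proves these formulas and the two corollaries.

\subsection{Direct Transfer Decoding}

\begin{cor}\label{cor:direct}
Let $\varrho=1$. Then $\mathsf v=s$ if $\tilde\beta\ge\sigma_2$, and $\mathsf v=\bar\sigma$ if $\tilde\beta\le\bar\sigma$. In between,
\[
\mathsf v=\sigma_1+\frac{p_2(\sigma_2^2-\sigma_1^2)}{\sigma_1+\tilde\beta}.
\]
\end{cor}

A weakly aligned baseline therefore gives no first-order gain, even for its own reward. In the middle range, decoding strictly improves on both the baseline and search.

\subsection{Indirect Transfer Decoding}

\begin{cor}\label{cor:indirect}
If $\varrho<1$, then $\mathsf v<\bar\sigma$ for every $\beta$. If $\tilde\beta\le\bar\sigma$ and $p_1\sigma_1\ge p_2\sigma_2$, then
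\[
\mathsf v>s\quad\Longleftrightarrow\quad\varrho>\frac{2\sqrt{\sigma_1\sigma_2}}{\sigma_1+\sigma_2}.
\]
\end{cor}

When the stakes are very uneven, a weakly correlated baseline already helps. When they are nearly even, the correlation must be close to one. Table~\ref{tab} gives an example.

Indirect transfer in \cite{tq} starts from the identity $\rho_r\propto\rho_\BL e^{(r-r_\BL)/\beta}$ for the target policy. Corollary~\ref{cor:indirect} shows that this reweighting cannot in general be implemented efficiently. Indeed,
\[
\beta\,\KL(\rho_\Alg\|\rho_r)=J_\beta(\rho_r)-J_\beta(\rho_\Alg)\ge\max_yr(y)-\beta hT-J_0(\rho_\Alg).
\]
For $\varrho<1$ and small $\beta$, the expectation of the right side is positive and linear in $T$ for every decoder with subexponentially many queries.

\begin{table}[h]
\centering
\caption{Limiting target reward for $\sigma_1=1$, $\sigma_2=4$, $p_1=0.8$, computed from the formulas.}\label{tab}
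\begin{tabular}{cccccc}
\toprule
$\varrho$&$\tilde\beta$&Baseline alone&Search alone&Optimal transfer&Best response\\
\midrule
1&4&1.00&1.60&1.60&2.00\\
1&3&1.33&1.60&1.75&2.00\\
0.95&3&1.27&1.60&1.69&2.00\\
0.9&2&1.80&1.60&1.80&2.00\\
0.7&2&1.40&1.60&1.60&2.00\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We found the optimal reward--KL tradeoff of transfer decoding in random token-level environments, and a polynomial-time decoder that attains it. The result assumes independence across prefixes and one exactly aligned baseline, and we have not tested it on trained models. It is a first-order statement, so it does not exclude gains of order $o(T)$, or savings in queries, from blending. Extending Theorem~\ref{thm:fresh} to several baselines remains open.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Meaning&Notation\\
\midrule
Baseline log-weight and target utility of a token&$x(v,z)$, $u(v,z)$\\
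Total baseline weight below a prefix&$Z(v)$\\
Subtree and suggested token at a prefix&$\cT(v)$, $d(v)$\\
Search rate and copy value&$\psi_j$, $G(k,l)$\\
Optimal value with and without the baseline&$V_\alpha(0)$, $S_\alpha$\\
\bottomrule
\end{tabular}
\end{center}

\section{Detailed Description of Related Works}\label{app:related}

\paragraph{Decoding with aligned models.} The logits of an aligned model encode its soft optimal values \cite{rtoq}, as in \eqref{eq:Z}. Besides Transfer Q$^\star$ \cite{tq}, many methods reuse aligned models by combining their probabilities \cite{dera,mod,poem}, correcting such combinations by sampling \cite{mh}, or switching between models \cite{collab}. These works study particular rules. Theorem~\ref{thm:main} optimizes over all rules that use one baseline.

\paragraph{Limits of inference-time alignment.} Huang et al.\ \cite{huang} give coverage-based bounds for decoders that sample and evaluate whole responses. Rohatgi et al.\ \cite{vgb} give efficient samplers when an approximate value function for the target is available. Rege \cite{rege} separates forms of access to a generator. In our setting the decoder has exact values for a reward that may be the wrong one.

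\paragraph{Search in random trees.} The closest results concern the continuous random energy model, which has a single Gaussian reward and no baseline. Addario-Berry and Maillard \cite{am} found its optimization threshold, and \cite{hm,ho,lw} study sampling. Statement (3) of Theorem~\ref{thm:main} is essentially their picture in our notation. We also take from this work the use of block search, the estimation of prefix rewards from leaves \cite[Section 4]{am}, and the argument that a rare subtree cannot be found without information about it. Lemma~\ref{lem:free} is a version of the classical free energy formula \cite{ds,bk}, proved by the usual moment methods.

\paragraph{What is new.} The new ingredients are Theorem~\ref{thm:fresh}, which handles exact information about unvisited subtrees, and the resulting value \eqref{eq:dp}. The intuition that one term accounts for an unusually large sum is the single big jump principle \cite{al}. Lemma~\ref{lem:smooth} is an elementary Harnack inequality of the type in \cite{wang}.

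\section{Analysis Details in Section~\ref{sec:theory}}\label{app:proof}

Constants $c,C$ may change from line to line, except that $c$ is fixed in Appendix~\ref{app:fresh}. All error terms are uniform over starting positions and decoders. The Gaussian tail bound and a union bound over the tree give two facts:
\begin{itemize}
\item The maximum $M_T$ of $|u(v\to w)|$ over all paths satisfies $\E M_T^2=O(T^2)$. The same holds for $x$.
\item The maximum of $|u(v,z)|$ over all tokens in the tree has mean $O(\sqrt T)$. It exceeds $T^{3/4}$ with probability at most $e^{-T}$ for large $T$.
\end{itemize}

\subsection{The Baseline in a Typical Subtree}

In the next lemma, $x$ may be any token weight that is, at each position, a linear combination of $\log\pi_\sft,\xi,\eta$ with bounded coefficients. Define $\Lambda_j$, $H_j$ and the schedule from this weight, with $k+n$ in place of $T$. Since $\Lambda_j''\le C$ on $[0,1]$, we have $H_j(m)\ge h-Cm^2$. All schedules are therefore bounded below by a positive constant.

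\begin{lem}\label{lem:free}
Fix $v$ of length $k$ and let $F=\log\sum_{w\in\cV^n}e^{x(v\to vw)}$. Sums over $j$ run over $(k,k+n]$.

(a) $\P(|F-\E F|>t)\le4e^{-ct^2/n}$.

(b) $\E F\le\sum_j\Lambda_j(m_j)/m_j$ for every nondecreasing sequence $m_j\in(0,1]$.

(c) $\E F\ge\sum_j\Lambda_j(m_j)/m_j-Cn^{5/6}$ for the schedule $m_j=m_j^k$.
\end{lem}

\begin{proof}
(a) Given the bounded variables, $F$ is a $C\sqrt n$-Lipschitz function of independent standard Gaussians. Its conditional mean changes by at most $C$ when all bounded variables at one position are changed. Combine Gaussian concentration with McDiarmid's inequality over the $n$ positions.

(b) Let $Z_j$ be the total weight from a prefix of length $j$ down to length $k+n$. Subadditivity of $t\mapsto t^{m_j}$ and independence give
\[
(\E Z_{j-1}^{m_j})^{1/m_j}\le e^{\Lambda_j(m_j)/m_j}(\E Z_j^{m_j})^{1/m_j}.
\]
The quantity $(\E Z_j^m)^{1/m}$ is nondecreasing in $m$, so we can iterate until $Z_{k+n}=1$. Jensen's inequality finishes the proof.

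(c) We may assume that $n$ is large. For a path from $v$ with token weights $x_j$, let $D=\prod_j e^{m_jx_j-\Lambda_j(m_j)}$. Call a path of length $n$ good if
\[
\max_l\Bigl|\sum_{j\le l}m_j\bigl(x_j-\Lambda_j'(m_j)\bigr)\Bigr|\le n^{2/3}
\quad\text{and}\quad
\Bigl|\sum_j\bigl(x_j-\Lambda_j'(m_j)\bigr)\Bigr|\le n^{2/3}.
\]
Let $M$ be the sum of $D$ over good paths. Under the probability measure $\E\sum_{\text{paths}}D\,(\cdot)$, the $x_j$ are independent, with means $\Lambda_j'(m_j)$ and bounded variances. Kolmogorov's inequality gives $\E M\ge1/2$.

By \eqref{eq:sched}, every initial part $p$ of a good path has $D(p)\le e^{n^{2/3}}$. Group pairs of good paths by their longest common initial part $p$, and drop all other constraints. Each group contributes at most $Ce^{n^{2/3}}\E D(p)$ to $\E M^2$. Hence $\E M^2\le C(n+1)e^{n^{2/3}}$, and the Paley--Zygmund inequality gives $\P(M\ge1/4)\ge cn^{-1}e^{-n^{2/3}}$.

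On a good path,
\[
\sum_jx_j-\log D\ge\sum_j\bigl(\Lambda_j'(m_j)+H_j(m_j)\bigr)-2n^{2/3}
=\sum_j\frac{\Lambda_j(m_j)}{m_j}-2n^{2/3}.
\]
The equality uses $\Lambda_j'+H_j=\Lambda_j/m-(1/m-1)H_j$ and \eqref{eq:sched}. So $F\ge\sum_j\Lambda_j(m_j)/m_j-3n^{2/3}$ with probability at least $cn^{-1}e^{-n^{2/3}}$. Comparison with (a) proves (c).
\end{proof}

\begin{lem}\label{lem:path}
For each $\delta>0$ there is $c>0$ such that the following holds for large $T$. Fix $v$ of length $k$, and let $w$ be its extension to length $l$ sampled from the baseline. Over the environment and the sample,
\[
\P\bigl(|u(v\to w)-G(k,l)|>\delta T\bigr)\le e^{-cT}.
\]
The same holds for the suggested path from $v$.
\end{lem}

\begin{proof}
Let $F_t$ be $\log Z(v)$ computed with $x+tu$ in place of $x$ at the positions in $(k,l]$, where $|t|\le1$. This changes $\Lambda_j(m)$ by $mt\gamma_j(m)+O(t^2)$ at those positions. Apply Lemma~\ref{lem:free}(b) to $F_t$ with the unperturbed schedule, and (c) to $F_0$:
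\[
\E F_t-\E F_0\le tG(k,l)+Ct^2T+CT^{5/6}.
\]
Fix $t\neq0$. By (a), outside an event of exponentially small probability,
\[
\log\E_{w}\,e^{t(u(v\to w)-G(k,l))}=F_t-F_0-tG(k,l)\le C't^2T.
\]
Use Markov's inequality with $t=\pm\min\{1,\delta/(2C')\}$.

The suggested token excludes baseline mass at most $1/T$. So, given the environment,
\begin{equation}\label{eq:four}
\P(\text{the suggested path from $v$ visits $w$})\le(1-1/T)^{-T}\rho_\BL(w|v)\le4\rho_\BL(w|v).
\end{equation}
This gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fresh}}\label{app:fresh}

\begin{lem}\label{lem:smooth}
Let $Y=Y_0+\sigma N$, where $N$ is a standard Gaussian independent of $Y_0$. Let $Q$ be either the distribution function of $Y$ or $\sigma\sqrt{2\pi}$ times its density. Fix $\sigma>0$ and $C$. If $Q(y)\ge e^{-CT}$ and $|y-y'|\le C\log T$, then $Q(y')\ge Q(y)e^{-o(T)}$, uniformly in the law of $Y_0$.
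\end{lem}

\begin{proof}
We claim that for $\kappa>1$,
\[
Q(y)\le Q(y')^{1-1/\kappa}\exp\bigl(\kappa(y-y')^2/(2\sigma^2)\bigr).
\]
For the distribution function, put $t=(y'-y)/\sigma$, write $Q(y)=\E[\mathbf 1\{Y\le y'\}e^{tN-t^2/2}]$, and apply H\"older's inequality. For the density, $Q(y)=\E e^{-(y-Y_0)^2/(2\sigma^2)}$. Use
\[
(y-Y_0)^2\ge(1-1/\kappa)(y'-Y_0)^2-\kappa(y-y')^2
\]
and Jensen's inequality. Taking $\kappa=\sqrt T$ gives $\log Q(y')\ge\log Q(y)-O(\sqrt T\log^2T)$.
\end{proof}

\noindent\textbf{Step 1: The conditional law of unvisited subtrees.} We give the decoder more information. Initially it sees $Z(\varnothing)$. \emph{Opening} a prefix $v$ reveals $\omega_v$, including its bounded and Gaussian parts, together with $U_v$ and all the values $Z(vz)$. A prefix may be opened only after its parent. By \eqref{eq:Z}, each query can be answered with at most $T$ openings. We also open the path to the output. A decoder with $N$ queries thus makes at most $(N+1)T$ openings.

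The \emph{frontier} initially consists of the root, and later of the unopened children of opened prefixes. We claim that, given the history, the frontier subtrees are independent, and each $\cT(v)$ has the prior conditioned on $Z(v)$.

This holds initially. Under the prior, given everything revealed by opening $v$, the child subtrees are independent and each is conditioned only on its own $Z(vz)$. The revealed variables determine $Z(v)$, so conditioning also on $Z(v)$ changes nothing. The claim follows by induction.

\medskip\noindent\textbf{Step 2: No value has extremely small density.} Put
\[
Y_{v,z}=g(v,z)/\beta+\log Z(vz).
\]
For fixed $v$ these $b$ variables are i.i.d., independent of the bounded part of $\omega_v$, and covered by Lemma~\ref{lem:smooth}. Let $p$ be their density, which depends on $|v|$. Set $C_0=2h+5$ and $L=e^{(h+2)T}$. Since $\E|Y_{v,z}|\le CT$,
\[
\P\bigl(p(Y_{v,z})<e^{-C_0T}\bigr)\le CT/L+2Le^{-C_0T}.
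\]
There are at most $2e^{hT}$ pairs $(v,z)$. So the event $\Omega$ that $p(Y_{v,z})\ge e^{-C_0T}$ for all of them has probability at least $1-e^{-T}$.

\medskip\noindent\textbf{Step 3: Suggested paths avoid very low values.} Let $P_k$ be the prior distribution function of $Z(v)$ at length $k<T$. Call $v$ \emph{low} if $P_{|v|}(Z(v))<e^{-cT}$. A fixed prefix is low with probability at most $e^{-cT}$.

Let $w$ extend $v$, and fix the environment outside $\cT(w)$. Then $\rho_\BL(w|v)$ is a nondecreasing function of $Z(w)$, and the indicator that $w$ is low is a nonincreasing one. Chebyshev's association inequality gives
\[
\E\bigl[\rho_\BL(w|v)\mathbf 1\{w\text{ is low}\}\bigr]\le e^{-cT}\,\E\rho_\BL(w|v).
\]
Sum over $w$ and use \eqref{eq:four}. The suggested path from $v$, including $v$, contains a low prefix with prior probability at most $4Te^{-cT}$.

Call $\cT(v)$ \emph{bad} if this happens or if $\cT(v)\in E_{|v|}$. Then
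\begin{equation}\label{eq:bad}
\P(\cT(v)\text{ is bad})\le(4T+1)e^{-cT}.
\end{equation}

\medskip\noindent\textbf{Step 4: One departure.} Let $\zeta$ be a value of $Z(v)$ for which $v$ is not low. We show that for tokens $i\ne z$ and any set $\mathcal B$ of subtrees,
\begin{equation}\label{eq:key}
\P\bigl(d(v)=i,\ p(Y_{v,i})\ge e^{-C_0T},\ \cT(vz)\in\mathcal B\ \big|\ Z(v)=\zeta\bigr)
\le e^{(1-1/b)cT+o(T)}\,\P(\mathcal B).
\end{equation}
Condition further on the bounded part of $\omega_v$. Then $Z(v)=\sum_{j\in\cV}e^{a_j+Y_{v,j}}$, where the $a_j$ are now fixed and $|a_j|\le B$ for a constant $B$. Let $\mathcal O$ consist of the Gaussian pairs and subtrees of all tokens other than $i$, and let $R=\sum_{j\ne i}e^{a_j+Y_{v,j}}$. Given $\mathcal O$, the density of $Z(v)$ at $\zeta$ is
\[
f(R)=\frac{p(\log(\zeta-R)-a_i)}{\zeta-R}\,\mathbf 1\{R<\zeta\}.
\]
By Bayes' rule, the law of $\mathcal O$ given $Z(v)=\zeta$ has density $f(R)/\E f(R')$ with respect to its prior, where $R'$ is an independent prior copy of $R$.

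On the event in \eqref{eq:key}, we have $\zeta-R\ge\zeta/(bT)$, and the numerator of $f(R)$ is at least $e^{-C_0T}$. If $R'\le\zeta/2$, then $\log(\zeta-R')$ is within $\log(bT)$ of $\log(\zeta-R)$. Lemma~\ref{lem:smooth} then gives $f(R')\ge f(R)e^{-o(T)}$. On this event, therefore,
\begin{equation}\label{eq:ratio}
\frac{f(R)}{\E f(R')}\le\frac{e^{o(T)}}{\P(R'\le\zeta/2)}.
\end{equation}
Let $Y$ have density $p$. Since $v$ is not low,
\[
e^{-cT}\le P_{|v|}(\zeta)\le\P(Y\le\log\zeta+B)^b.
\]
Applying Lemma~\ref{lem:smooth} to the distribution function gives
\[
\P(R'\le\zeta/2)\ge\P\bigl(Y\le\log\zeta-B-\log(2b)\bigr)^{b-1}\ge e^{-(1-1/b)cT-o(T)}.
\]
Together with \eqref{eq:ratio}, this proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 5: All departures.} Suppose that $\Omega$ holds, that the root subtree is not bad, and that some departure with a bad subtree enters the frontier. Consider the first opening at which this happens, and let $v$ be the opened prefix. Then $v$ lies on the suggested path of its last departure, whose subtree is not bad. Hence $v$ is not low.

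Whether a frontier prefix is low is determined by the history. By Step 1, we can apply \eqref{eq:key} at every opening of a prefix that is not low, with $\mathcal B$ the set of bad subtrees. A union bound and \eqref{eq:bad} show that the failure probability is at most
\[
e^{-T}+(4T+1)e^{-cT}+(N+1)Tb^2\,e^{-cT/b+o(T)}.
\]
For $N\le e^{cT/(3b)}$ and large $T$, this is at most $e^{-cT/(3b)}$. \qed

\subsection{Proof of the Upper Limit in Theorem~\ref{thm:main}}\label{app:upper}

For a set $\mathcal A$ of paths, let $\Phi(\mathcal A)=\alpha\log\sum_{\mathcal A}e^{u/\alpha}$, interpreted as $\max_{\mathcal A}u$ when $\alpha=0$. This is the maximum of $\E u+\alpha\Ent$ over distributions on $\mathcal A$. Fix $\delta\in(0,1)$ and put $n=\lceil\delta T\rceil$.

\medskip\noindent\textbf{Rare subtrees.} Let $E_k$ be the set of subtrees at a prefix $v$ of length $k$ that violate one of the following conditions.
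\begin{enumerate}
\item[(i)] For all $l>k$, the suggested path from $v$ to length $l$ has utility at most $G(k,l)+\delta^2T$.
\item[(ii)] For all $l\le T$ with $0<l-k<n$, the set of all paths from $v$ to length $l$ satisfies
\[
\Phi\le\sum_{j=k+1}^l\psi_j+\delta^2T+Cn\,\mathbf 1\{(k,l]\text{ meets more than one phase}\}.
\]
\end{enumerate}
Condition (i) fails with exponentially small probability by Lemma~\ref{lem:path}. For (ii), whenever $\theta>0$ and $\alpha\theta\le1$ we have
\[
\E e^{\theta\Phi}\le\prod_{j=k+1}^l\E\sum_ze^{\theta u_z}.
\]
Apply Markov's inequality with the minimizer in \eqref{eq:psi} if $(k,l]$ lies in one phase, and with $\theta=1/(1+\alpha)$ otherwise. For a suitable $C$ independent of $\delta$, we obtain $\P(E_k)\le e^{-cT}$ with $c=c(\delta)\in(0,1]$.

Let $\mathcal A$ be the set of responses none of whose departures $v$ has $\cT(v)\in E_{|v|}$. By Theorem~\ref{thm:fresh}, a decoder with at most $e^{cT/(3b)}$ queries satisfies $\E\rho_\Alg(\mathcal A^c)\le e^{-cT/(3b)}$.

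\medskip\noindent\textbf{Cutting a response.} Divide each $y\in\mathcal A$ into rounds, starting from the root. Suppose a round starts at a departure of length $k<T$. Let $l$ be the length of the last departure shorter than $k+n$. Let $k'$ be the length of the next departure, or $T$ if there is none. The round consists of
\begin{itemize}
\item a piece $(k,l]$ of fewer than $n$ tokens;
\item if $l<T$, the suggested path on $(l,k'-1]$, followed by one token.
\end{itemize}
The next round starts at $k'$ if $k'<T$. Every round except the last has at least $n$ tokens. So there are at most $\lceil1/\delta\rceil$ rounds, and at most $(T+1)^{2\lceil1/\delta\rceil}$ patterns of cut points.

\medskip\noindent\textbf{Summing over a pattern.} Assume that all token utilities are at most $T^{3/4}$. Fix a pattern and sum out its pieces from last to first, or maximize them out if $\alpha=0$. Each short piece starts at a departure and is bounded by (ii). Each suggested piece starts at a departure, is determined by it, and is bounded by (i). Each single token contributes at most $T^{3/4}+\alpha h$.

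Count the short pieces and single tokens as search segments, and the suggested pieces as copy segments. They form a plan, whose value is at most $V_\alpha(0)$. At most $K-1$ short pieces meet more than one phase. Taking the union over patterns adds $O(\delta^{-1}\log T)$. Thus, for large $T$,
\[
\Phi(\mathcal A)\le V_\alpha(0)+2\lceil1/\delta\rceil\delta^2T+CKn+o(T)\le V_\alpha(0)+C'\delta T,
\]
with $C'$ independent of $\delta$.

\medskip\noindent\textbf{Conclusion.} Splitting the entropy in \eqref{eq:J} according to membership in $\mathcal A$ gives
\[
J_\alpha(\rho_\Alg)\le\rho_\Alg(\mathcal A)\Phi(\mathcal A)+\rho_\Alg(\mathcal A^c)(M_T+\alpha hT)+\alpha\log2.
\]
By Cauchy--Schwarz, the second term contributes $o(T)$ in expectation, as does the event that some token utility exceeds $T^{3/4}$. Choosing $\delta$ small proves statement (2).

Without the baseline, opening $v$ need only reveal $\omega_v$. Each subtree then has the prior law when it enters the frontier. A union bound gives Theorem~\ref{thm:fresh} with every prefix counted as a departure. All suggested pieces in the argument above are now empty, which gives the upper limit in statement (3). \qed

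\subsection{Proof of the Guarantee for Algorithm~\ref{alg}}

\begin{lem}\label{lem:few}
If $(k,l]$ lies in one phase, then $G(k,l)\le\sum_{j=k+1}^l\psi_j$. Hence some optimal plan has at most $K-1$ copy segments.
\end{lem}

\begin{proof}
Jensen's inequality under the tilt $e^{mx}$ gives $\log\E\sum_ze^{\theta u_z}\ge\theta\gamma_j(m)+H_j(m)$. Take the minimizer $\theta$ in \eqref{eq:psi}, put $m=m_j^k$, sum over $j$, and use \eqref{eq:sched}. Copy segments inside a phase can therefore be replaced by search. The remaining ones cross distinct phase boundaries.
\end{proof}

After merging adjacent search steps and cutting them at phase boundaries, the plan has at most $3K$ segments. The algorithm's behavior on a segment starting at $v$ depends only on $\cT(v)$ and new randomness, because the utility of $v$ cancels when $w$ is sampled. We first analyze one segment, assuming that $\cT(v)$ has the prior law.

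\medskip\noindent\textbf{A copy segment.} Define its score to be its utility. Lemma~\ref{lem:path}, the bound on $M_T$, and the bound on a single token give
\[
\E\bigl(G(k,l)-\text{score}\bigr)_+=o(T).
\]
We claim that the law of the subtree at its endpoint is at most $2b$ times the prior.

Let $|w|=l-1$, and let $\rho^{z}(w|v)$ be $\rho_\BL(w|v)$ computed with $Z(wz)$ replaced by zero. It is independent of $\cT(wz)$ and at most $\rho_\BL(w|v)$. If $z$ is a least likely token at $w$, the replacement removes at most half of $Z(w)$, so $\rho_\BL(w|v)\le2\rho^z(w|v)$. For every set $\mathcal B$ of subtrees,
\[
\P(\text{final subtree}\in\mathcal B)\le\sum_{w,z}2\,\E[\rho^z(w|v)]\,\P(\mathcal B)\le2b\,\P(\mathcal B).
\]

\medskip\noindent\textbf{A search segment.} Consider one iteration of the while loop, starting at $v$. Let $\psi$ be the search rate of the phase. Up to a term independent of $w$,
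\[
\hat u(w)=u(v\to vw)+e(w),
\]
where $e(w)$ is the centered average of the rewards below $vw$ on the queried responses.

The variable $e(w)$ is sub-Gaussian with variance parameter $O(\ell)$. Indeed, its first $\ell$ positions are independent and contribute $O(1)$ each. The rest is an average of $b^\ell\ge T$ independent sums, each with at most $T$ terms. Let $e'(w)$ be the utility of the $\ell+1$ fixed tokens appended after $w$. It has mean $O(\ell)$ and variance parameter $O(\ell)$. So $\max_w|e(w)|$ and $\max_w|e'(w)|$ have $L^2$ norm $O(\sqrt{n\ell})=O(\delta n)$.

Let $\nu$ be the distribution from which $w$ is sampled. It maximizes $\E_\nu\hat u+\tau\Ent(\nu)$, and $\Ent(\nu)\le hn$. Given the environment, the mean utility of the iteration plus $\alpha\Ent(\nu)$ is therefore at least
\[
X=\tau\log\sum_we^{u(v\to vw)/\tau}-\delta hn-2\max_w|e(w)|-\max_w|e'(w)|.
\]
Apply Lemma~\ref{lem:free}(c) to the weight $u/\tau$. Each term $\tau\Lambda_j(m_j)/m_j$ is at least $\psi$, because $\theta=m_j/\tau$ is feasible in \eqref{eq:psi}. For large $T$ we obtain
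\[
\E X\ge(n+\ell+1)(\psi-C\delta),\qquad \operatorname{Var}X=O(n^2),
\]
with $C$ independent of $\delta$.

The iteration ends with token $2$ at a position where all its queried responses have token $1$. Neither $X$ nor the choice of endpoint depends on the subtrees at the possible endpoints. The next subtree therefore has the prior law and is independent of the earlier values of $X$.

Define the score of the segment as the sum of these independent values, plus the utility of the $O(n)$ padding tokens. Its standard deviation is $O(\sqrt{Tn})=o(T)$, so
\[
\E\Bigl(\sum_{j=k+1}^l\psi_j-\text{score}\Bigr)_+\le C\delta T+o(T).
\]
The subtree at the end of the segment has the prior law.

\medskip\noindent\textbf{Combining the segments.} Each segment acts as a Markov kernel from its initial subtree to its final subtree. By induction, the law of every initial subtree is at most $(2b)^K$ times the prior. The bounds on the expected shortfalls thus hold in the actual run, up to this factor.

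By \eqref{eq:J} and the chain rule for entropy, $\E J_\alpha(\rho_\Alg)$ is at least the expected sum of the scores. Hence
\[
\E J_\alpha(\rho_\Alg)\ge V_\alpha(0)-3K(2b)^K\bigl(C\delta T+o(T)\bigr).
\]
Choose $\delta$ small. The number of queries is $O(Tb^{n+\ell})=T^{O(\delta^{-2})}$. This proves statement (1). The plan that only searches never uses $\pi_\BL$, which completes statement (3). \qed

\section{Proofs for Section~\ref{sec:eval}}\label{app:two}

Put $\theta=m/\beta$. In phase $i$,
\[
\psi_j=\sqrt{2h}\,\sigma_i,\qquad H_j=h-\theta^2\sigma_i^2/2,\qquad \gamma_j=\varrho\,\theta\sigma_i^2.
\]
Start $tT$ positions before the boundary. The partial sums of $H_j$ are concave in their endpoint, so only the constraint at $T$ matters. Up to rounding, the schedule is constant, with
\[
\theta(t)=\min\Bigl\{1/\beta,\ \sqrt{2h(t+p_2)/A(t)}\Bigr\}.
\]
By Lemma~\ref{lem:few}, it suffices to consider one copy segment that crosses the boundary. Its part in phase 1 cannot beat search, since $\theta(t)\sigma_1\le\sqrt{2h}$. If the segment helps at all, it beats search at every position of phase 2, so it should continue to the end. This gives \eqref{eq:two}. By Lemma~\ref{lem:path}, the baseline alone earns $\varrho\bar\sigma^2/\max\{\tilde\beta,\bar\sigma\}$.

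For the best response, apply Lemma~\ref{lem:free} to the weight $L\eta$, with $L$ large. It gives $\E F/L=\sqrt{2h}\,\bar\sigma T+o(T)$. Since $\max r\le F/L\le\max r+hT/L$, letting $L\to\infty$ gives the value $\bar\sigma$.

\begin{proof}[Proof of Corollary~\ref{cor:direct}]
The ratio $A(t)/(t+p_2)$ decreases from $\sigma_2^2$ to $\bar\sigma^2$. Where it exceeds $\tilde\beta^2$, the bracket in \eqref{eq:two} equals
\[
B(t)=(p_1-t)\sigma_1+\sqrt{(t+p_2)A(t)}.
\]
The arithmetic--geometric mean inequality gives $B'\ge0$, and $B(0)=s$, $B(p_1)=\bar\sigma$. Where the ratio is below $\tilde\beta^2$, the bracket has derivative $\sigma_1^2/\tilde\beta-\sigma_1<0$. The maximum is thus at $t=p_1$ if $\tilde\beta\le\bar\sigma$, and at $t=0$ if $\tilde\beta\ge\sigma_2$. Otherwise it is at $t=p_2(\sigma_2^2-\tilde\beta^2)/(\tilde\beta^2-\sigma_1^2)$. Substitution gives the three formulas.
\end{proof}

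\begin{proof}[Proof of Corollary~\ref{cor:indirect}]
For $\varrho<1$, the bracket is continuous and strictly below $B(t)\le\bar\sigma$ on $[0,p_1]$. Also $s<\bar\sigma$, so $\mathsf v<\bar\sigma$.

If $\tilde\beta\le\bar\sigma$, the minimum in \eqref{eq:two} is always the square root. Then $\mathsf v>s$ exactly when
\[
\varrho>\min_{0\le t\le p_1}\frac{t\sigma_1+p_2\sigma_2}{\sqrt{(t+p_2)A(t)}}.
\]
Finally,
\[
(t\sigma_1+p_2\sigma_2)(\sigma_1+\sigma_2)=A(t)+(t+p_2)\sigma_1\sigma_2\ge2\sqrt{\sigma_1\sigma_2(t+p_2)A(t)},
\]
with equality at $t=p_2\sigma_2/\sigma_1$, which is at most $p_1$ by assumption.
\end{proof}

\end{document}
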